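# A Worst-Case Threshold for Synchronized Neighborhood Averaging to Speed Up Nonconvex SGD on Large Vertex-Transitive Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic gradient descent (SGD) over a network whose nodes average their variables with their neighbors in synchronized rounds. The loss is smooth, possibly nonconvex, and of unrestricted dimension. All nodes start at the same point and sample the same distribution. The graph is vertex-transitive, has bounded degree, and has diameter greater than $2T$, where $T$ is the number of rounds. We ask when such a network has a better worst-case guarantee than a single node.

The answer depends on the probability $e^{-h}$ that the random walk defined by the averaging matrix returns to its start at time $2T$. At a fixed noise level, the best common schedule of stepsizes (at most twice the inverse smoothness) and averaging weights attains a worst-case squared gradient norm of $1/(h+\sqrt T)$, up to a logarithmic factor. It beats the single-node rate by an unbounded factor **if and only if $h/\sqrt T\to\infty$**. Large rings and tori of any fixed dimension therefore give at most a constant speedup. If they average fully in every round, every node's squared gradient can remain at least of order $1/\log^2T$. The hard losses have very high dimension, and random asynchronous activation is not covered.

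## I. Introduction

SGD is the standard method for fitting large models. On a smooth nonconvex loss, one machine reaches a squared gradient norm of order $T^{-1/2}$ in $T$ steps [2]. A natural way to do better is to connect many machines and let them exchange their variables.

Zhang [1] proposed a design with no server. A node either takes a gradient step or replaces the variables in its closed neighborhood by their average. For convex losses on regular graphs, that paper bounds the convergence speed through the second eigenvalue of the averaging matrix. It also asks whether accuracy improves as more nodes join, and how the topology should be chosen.

Later analyses of decentralized SGD cover nonconvex losses [3], [4]. Their bounds deteriorate as the spectral gap closes, even when all nodes sample the same distribution. For convex objectives, Vogels, Hendrikx and Jaggi [5] showed that this is pessimistic: nodes benefit from an effective neighborhood, even on infinite graphs with no gap. Takezawa, Koloskova and Stich [6] sharpened the analysis further by using more of the spectrum. It is natural to hope that a large grid also helps on nonconvex problems, at least after the stepsizes and communication times are tuned.

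In this paper we show that it does not, in the worst case, and we determine which large symmetric networks do help. We use the averaging matrix of [1] in synchronized rounds, on vertex-transitive graphs of bounded degree. Our contributions are as follows.

- For i.i.d. data, we prove a nonconvex convergence bound in terms of a return probability. It does not involve the spectral gap.
- When the diameter exceeds $2T$, we prove a lower bound that identifies the exact threshold for a speedup. A single problem with additive Gaussian noise works for all admissible schedules, nodes and rounds at once.
- On such graphs, full averaging in every round can be much worse than no communication. Its optimal worst-case rate lies between $1/\log^2T$ and $1/\log T$ on tori, and is of order $T^{-1/3}$ on lamplighter graphs.
- If the noise laws may vary with the node and the round, we remove the condition on the diameter. The spectral-gap term in the standard bound is then necessary beyond a polylogarithmic multiple of the relaxation time, although all nodes have the same expected loss.

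## II. Problem Description

The network is a finite, connected, non-complete graph with $N$ nodes and degree $k$. It is *vertex-transitive*: for any two nodes, some automorphism maps one to the other. The averaging matrix $A$ has entries $A_{ij}=1/(k+1)$ when $i=j$ or $i\sim j$, and zero otherwise. Let $\lambda_2$ be its second largest eigenvalue, and put

$$p_t=(A^t)_{ii}=\frac1N\operatorname{tr}A^t,\qquad h=\log\frac1{p_{2T}}.$$

Throughout, $T\ge2$ and $1/T\le\sigma\le1$. The letters $c,C$ denote positive constants that depend at most on $k$. Since $p_2=1/(k+1)$ and $p_2^T\le p_{2T}\le p_2$, we have $1\le h\le CT$.

A *problem* consists of an objective $F$ on a Euclidean space of any finite dimension, a sample loss $l(\beta,\xi)$, and independent samples $\xi_i^t$, one for each node and round. We require:

1. $\nabla l(\cdot,\xi)$ is 1-Lipschitz for every $\xi$.
2. $F(0)-\inf F\le1$.
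3. $\mathbb E\,l(\beta,\xi_i^t)=F(\beta)$, and $\nabla l(\beta,\xi_i^t)$ has mean $\nabla F(\beta)$ and total variance at most $\sigma^2$.

The problem is *i.i.d.* if all samples have the same law.

**Remarks**: (1) Smoothness $L$ and initial suboptimality $\Delta$ reduce to this normalization by scaling. Squared gradients are multiplied by $L\Delta$, stepsizes are divided by $L$, and $\sigma$ is measured in units of $\sqrt{L\Delta}$. (2) All nodes have the same expected loss, so none needs information from another in order to converge.

The closest lower bounds concern different settings. Lu and De Sa [7] force communication by giving distant nodes different losses. Drori and Shamir [8] and Arjevani et al. [9] establish the $T^{-1/2}$ barrier for one machine. Tyurin and Richtárik [10] determine the time complexity for general decentralized methods, including those that gather gradients at a designated node. Such methods do obtain a speedup on grids, so the obstruction proved here belongs to the averaging scheme.

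## III. Algorithm and Analysis

### A. The Distributed Algorithm

A *schedule* is a sequence of stepsizes $\alpha_t\in[0,2]$ and averaging weights $\theta_t\in[0,1]$, common to all nodes. Starting from $\beta_i^0=0$, the nodes compute

$$\beta_i^{t+1}=\sum_j(W_t)_{ij}\big(\beta_j^t-\alpha_t\nabla l(\beta_j^t,\xi_j^t)\big),\qquad W_t=I-\theta_t(I-A).\tag{1}$$

A round with $\theta_t=0$ is a local step, and one with $\alpha_t=0$ is pure communication. Thus (1) includes local updates, repeated gossip, warm-up, decay and cyclic stepsizes.

Define the optimal worst-case error by

$$\mathcal E=\inf_{\text{schedules}}\ \sup_{\text{i.i.d. problems}}\ \min_{t\le T}\ \mathbb E|\nabla F(\beta_i^t)|^2 .$$

By symmetry it does not depend on $i$. Let $\mathcal E_{\rm full}$ be the same quantity with the restriction $\theta_t\equiv1$. The choice $\theta_t\equiv0$ gives the single-node bound [2]

$$\mathcal E\le C\big(1/T+\sigma/\sqrt T\big).\tag{2}$$

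### B. Theoretical Results

**Theorem 1 (Upper Bound).** *For every network as in Section II,*

$$\mathcal E\le\mathcal E_{\rm full}\le C\min\left\{\frac1h+\Big(\frac{\sigma^2}{hT}\Big)^{1/3},\ \frac{\log(2h)}h\right\}.$$

**Theorem 2 (Lower Bound).** *Suppose that the diameter exceeds $2T$. For each statement below there is an i.i.d. problem with additive Gaussian gradient noise for which it holds with probability at least $0.9$.*

*(i) For all schedules, all nodes $i$ and all $t\le T$,*

$$|\nabla F(\beta_i^t)|^2\ge\frac{c}{h+\sqrt T/\sigma}.$$

*(ii) For all schedules with $\theta_t\equiv1$, all nodes $i$ and all $t\le T$,*

$$|\nabla F(\beta_i^t)|^2\ge\frac{c}{h+\log^2T}.$$

*On the same events, the bounds also hold at the network average $\frac1N\sum_i\beta_i^t$.*

The events do not depend on the schedule, so the bounds also apply to schedules chosen adaptively. Combining the two theorems with (2) gives the threshold.

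**Corollary 1 (Speedup Threshold).** *Let $\sigma=1$ and let the diameter exceed $2T$. Then*

$$\frac c{h+\sqrt T}\le\mathcal E\le\frac{C\log T}{h+\sqrt T}.$$

*If $h\le\sqrt T$, then $\mathcal E=\Theta(T^{-1/2})$. If $\log^2T\le h\le\sqrt T$, then $\mathcal E_{\rm full}=\Theta(1/h)$. Along any sequence of such networks with bounded degree and $T\to\infty$,*

$$\sqrt T\,\mathcal E\to0\quad\Longleftrightarrow\quad h/\sqrt T\to\infty .$$

The next result has no condition on the diameter.

**Theorem 3 (Arbitrary Horizon).** *For every network as in Section II, put $H=(1-\lambda_2)T+\log^2(NT)$. Allow the independent, mean-zero additive noise to have a non-Gaussian law that depends on the node and the round. Then the conclusions of Theorem 2 hold with $c/(H+\sqrt T/\sigma)$ in (i) and $c/H$ in (ii).*

The proofs are in the Appendix.

**Remarks**: (a) For $\theta_t\equiv1$ and equal expected losses, the bound of [4] at the network average is

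$$O\Big(\frac{\sigma}{\sqrt{NT}}+\frac{\sigma^{2/3}}{(1-\lambda_2)^{1/3}T^{2/3}}+\frac1{(1-\lambda_2)T}\Big).$$

Under the noise assumptions of Theorem 3, its last term is necessary on each of our networks once $(1-\lambda_2)T\ge\log^2(NT)$.

(b) The hard loss first amplifies the noise into a unit vector at each node, which we call a *label*. Distant nodes receive orthogonal labels. To descend further, a node must follow a valley that magnifies differences between labels. Deep in this valley, neighbors cannot have similar variables, so they can average very little. The last part of the valley can be crossed only when the noise is small.

(c) The magnifying valley is inspired by Nesterov's Chebyshev–Rosenbrock functions [11]. Requiring many samples at each of many stages is the idea behind [9].

## IV. Discussions of Practical Implementations

### A. Topology Selection

The table applies our results with $\sigma=1$ to networks that are sufficiently large relative to $T$. All entries are up to constants. The return probabilities are classical [12], [13].

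| Network | $h$ | $\mathcal E$ | $\mathcal E_{\rm full}$ |
|---|---|---|---|
| Ring, or torus of fixed dimension | $\log T$ | $T^{-1/2}$ | between $1/\log^2T$ and $1/\log T$ |
| Lamplighter graph over a ring | $T^{1/3}$ | $T^{-1/2}$ | $T^{-1/3}$ |
| Degree $k\ge3$, girth above $4T+1$ | $T$ | between $1/T$ and $(\log T)/T$ | same range |

Once the neighborhood of radius $T$ is fixed, adding nodes does not change $h$. What matters is how quickly averaging spreads a value within that neighborhood.

### B. Communication Overhead

Averaging less often is usually viewed as giving up convergence speed to save messages. In the first two rows it improves the worst-case rate. However, no pattern of communication in (1) improves on working alone by more than a constant factor.

### C. Synchronization and Dimension

The lower bounds use the fact that, in very high dimension, all nodes follow nearly rotated copies of one trajectory. They rule out better dimension-free guarantees, but they do not predict behavior on typical losses. Random activation of one node at a time, as in [1], breaks this symmetry, and we do not prove a lower bound for that model.

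## V. Conclusion

For synchronized neighborhood averaging on large vertex-transitive networks of bounded degree, a worst-case speedup on smooth nonconvex i.i.d. problems is possible exactly when $\log(1/p_{2T})$ grows faster than $\sqrt T$. It remains open to close the logarithmic gaps in the rates, and to decide whether asynchronous activation changes the threshold.

## References

[1] Y. Zhang. Fully distributed and asynchronized stochastic gradient descent for networked systems. arXiv:1704.03992, 2017.

[2] S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.*, 2013.

[3] X. Lian, C. Zhang, H. Zhang, C.-J. Hsieh, W. Zhang and J. Liu. Can decentralized algorithms outperform centralized algorithms? *NeurIPS*, 2017.

[4] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi and S. U. Stich. A unified theory of decentralized SGD with changing topology and local updates. *ICML*, 2020.

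[5] T. Vogels, H. Hendrikx and M. Jaggi. Beyond spectral gap: The role of the topology in decentralized learning. *NeurIPS*, 2022.

[6] Y. Takezawa, A. Koloskova and S. U. Stich. Improved convergence analysis of topology dependence in decentralized SGD. arXiv:2606.09154, 2026.

[7] Y. Lu and C. De Sa. Optimal complexity in decentralized training. *ICML*, 2021.

[8] Y. Drori and O. Shamir. The complexity of finding stationary points with stochastic gradient descent. *ICML*, 2020.

[9] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.

[10] A. Tyurin and P. Richtárik. On the optimal time complexities in decentralized stochastic asynchronous optimization. *NeurIPS*, 2024.

[11] M. Gürbüzbalaban and M. L. Overton. On Nesterov's nonsmooth Chebyshev–Rosenbrock functions. *Nonlinear Anal.*, 2012.

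[12] W. Woess. *Random Walks on Infinite Graphs and Groups*. Cambridge University Press, 2000.

[13] C. Pittet and L. Saloff-Coste. On random walks on wreath products. *Ann. Probab.*, 2002.

[14] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[15] H. Federer. Curvature measures. *Trans. Amer. Math. Soc.*, 1959.

## Appendix

### A. Proof of Theorem 1

Take $\theta_t\equiv1$ and deterministic $\alpha_t\le1$. By transitivity, the law of $\beta_i^t$ does not depend on $i$. Let $m_t$ be its mean and let $V_t=\mathbb E|\beta_i^t-m_t|^2$.

We have $m_{t+1}=m_t-\alpha_tg_t$, where $g_t=\mathbb E\nabla F(\beta_i^t)$ satisfies $|g_t-\nabla F(m_t)|^2\le V_t$. Smoothness gives

$$F(m_{t+1})\le F(m_t)-\frac{\alpha_t}2|\nabla F(m_t)|^2+\frac{\alpha_t}2V_t.$$

Sum over $t$ and use $\mathbb E|\nabla F(\beta_i^t)|^2\le2|\nabla F(m_t)|^2+2V_t$ to obtain

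$$\sum_{t<T}\alpha_t\,\mathbb E|\nabla F(\beta_i^t)|^2\le4+4\sum_{t<T}\alpha_tV_t.\tag{3}$$

The Efron–Stein inequality [14] bounds the variance of a function of independent variables by half the sum of the mean squared changes caused by resampling one variable. Resampling $\xi_j^s$ changes node $j$'s gradient step by a vector of mean square at most $2\sigma^2\alpha_s^2$. Each later gradient step is $(1+\alpha_r)$-Lipschitz. Hence the change in $\beta_i^t$ is at most the length of this vector times

$$(A^{t-s})_{ij}\prod_{s<r<t}(1+\alpha_r).$$

Also, by Jensen's inequality applied to the eigenvalues, $\sum_j(A^n)_{ij}^2=p_{2n}\le e^{-hn/T}$ for $n\le T$. Therefore

$$V_t\le\sigma^2\sum_{s<t}\alpha_s^2\exp\Big(2\sum_{s<r<t}\alpha_r-\frac{h(t-s)}T\Big).\tag{4}$$

First take the constant stepsize

$$\alpha=\min\big\{1,\ h/(4T),\ (h/(\sigma^2T^2))^{1/3}\big\}.$$

Then (4) gives $V_t\le2\sigma^2\alpha^2T/h$. By (3), the error is at most $4/(\alpha T)+8\sigma^2\alpha^2T/h$. Since $h\le CT$, this proves the first bound.

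Next let $n=\lceil(T/h)\log(16h)\rceil$. Take $\alpha_t=1$ when $n$ divides $t$, and $\alpha_t=0$ otherwise. At the rounds with $\alpha_t=1$, (4) gives $V_t\le\sum_{r\ge1}(e^2/(16h))^r\le C/h$. By (3), the error is at most $4n/T+C/h\le C\log(2h)/h$. ∎

### B. The Hard Loss

In this part all constants are absolute. Fix integers $d\ge2$, $K\ge1$ and $S\ge K+2$, and put $\varepsilon=1/S$. The variable is

$$\beta=(s,w,v)\in\mathbb R\times\mathcal H\times\mathbb R^d,\qquad \mathcal H=\bigoplus_{j=0}^K(\mathbb R^d)^{\otimes3^j}.$$

Write $w=(z,u)$, where $z\in\mathbb R^d$ is the component with $j=0$.

**The valley.** Fix a smooth $\omega:\mathbb R\to[0,\pi/2]$ that equals $0$ on $(-\infty,1/4]$ and $\pi/2$ on $[3/4,\infty)$. For a unit vector $y\in\mathbb R^d$ and $s\in[j,j+1]$ with $0\le j<K$, define

$$P_s(y)=\cos\omega(s-j)\;y^{\otimes3^j}+\sin\omega(s-j)\;y^{\otimes3^{j+1}}.$$

Put $P_s(y)=y$ for $s\le0$ and $P_s(y)=y^{\otimes3^K}$ for $s\ge K$. These are unit vectors. The inner product $\langle P_s(y),P_s(y')\rangle$ is a convex combination of odd powers of $\langle y,y'\rangle$, so $P_s$ is injective. Let

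$$Z=\{(s,P_s(y)):s\in\mathbb R,\ |y|=1\},$$

and let $D(x)$ be the distance from $x=(s,w)$ to $Z$.

The next lemma is a positive-reach argument in the sense of Federer [15]. Its constants do not depend on $d$ or $K$.

**Lemma 1.** *There is $\delta_0\in(0,1)$ such that on $\{D<\delta_0\}$ the nearest point $\pi(x)\in Z$ is unique, $\pi$ is 2-Lipschitz, and $\nabla D^2(x)=2(x-\pi(x))$. Writing $x-\pi(x)=(a,b)$, we have $|a|\le C|b|$. Moreover, $a=0$ if $s\le-1$ or $s\ge K+1$.*

**Proof.** Let $X=(s,P_s(y))$ and $X'=(s',P_{s'}(y'))$ be points of $Z$ at distance $\ell$. We first show that, if $X$ is nearest to $x$, then

$$\langle x-X,X'-X\rangle\le C_0D(x)\ell^2.\tag{5}$$

This is immediate if $\ell$ exceeds a fixed small constant, so suppose that it does not. Then $|s-s'|\le\ell$ and $|P_s(y)-P_s(y')|\le C\ell\le1$. In particular, the angle $\varphi$ between $y$ and $y'$ is less than $\pi/2$.

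Let $n$ be the smallest tensor power present in $P_s$. Since $\cos\varphi\le e^{-\varphi^2/2}$, we have $2(1-e^{-n\varphi^2/2})\le C^2\ell^2\le1$. Hence $n\varphi^2\le C\ell^2$.

Join $X$ to $X'$ by a curve $X(r)\subset Z$, moving $s$ linearly and $y$ along a great circle as $r$ goes from 0 to 1. Only powers $n'\le9n$ occur. Along a unit-speed great circle, the curve $y^{\otimes n'}$ has Gram function $\cos^{n'}(\varphi_1-\varphi_2)$. Its first two derivatives therefore have squared norms $n'$ and $3n'^2-2n'$. It follows that

$$|X''(r)|\le C\big(|s-s'|^2+n\varphi^2\big)\le C\ell^2.$$

The curve extends to negative $r$, so its initial velocity is orthogonal to $x-X$. Taylor's formula gives (5).

Take $\delta_0\le1/(4C_0)$. If $X,X'$ are nearest to $x,x'\in\{D<\delta_0\}$, two applications of (5) give

$$|X-X'|^2\le\langle x-x',X-X'\rangle+\tfrac12|X-X'|^2.$$

This proves uniqueness and the Lipschitz bound. The gradient formula follows from $D^2(x')\le|x'-\pi(x)|^2$ and the same inequality with $x,x'$ exchanged.

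Finally, $(a,b)$ is orthogonal to the tangent vector $(1,\partial_sP_s(y))$ at $\pi(x)$. The vector $\partial_sP_s(y)$ is bounded, and it vanishes for parameters outside $[0,K]$. This gives the last two claims. ∎

When $\pi(x)=(s',P_{s'}(y))$, we call $y$ the *label* of $x$.

**The loss.** We use the following functions.

- The function $B(w)=\exp\big(-(|z|^2-1)^2/4-|u|^2/2\big)$.
- A smooth $\psi(s)$ with $|\psi|\le5$, $0\le\psi'\le\varepsilon$, $|\psi''|\le C$, and $\psi'=\varepsilon$ on $[-4S,4S]$.
- A smooth nonincreasing $\gamma(s)$ that equals 1 for $s\le-3S$ and 0 for $s\ge-S$, with $|\gamma'|\le\varepsilon$ and $|\gamma''|\le C$.
- The cutoff $\chi=\chi_0(D^2/\delta^2)$. Here $\delta<\min\{\delta_0,1/4\}$ is an absolute constant with $1/\delta\ge4+\sup|\nabla B|$. The smooth nonincreasing $\chi_0$ equals 1 on $(-\infty,1/4]$ and 0 on $[1,\infty)$. It satisfies $|\chi_0'|\ge1$ wherever $\chi_0\in[1/4,3/4]$.
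- The function $g(s)=\varepsilon^2\sum_{j=0}^{S^2-1}g_0\big((s-2S)/\varepsilon-j\big)$, where $g_0$ is a fixed smooth function supported in $[0,1]$ with $g_0'\ge1$ on $[1/4,1/2]$.
- The cutoff $\zeta(v)=\zeta_0(|v|/(M\varepsilon))$, where $\zeta_0$ is smooth and nondecreasing, equals 0 on $[0,1]$, and equals 1 on $[2,\infty)$. Here $M\ge1$ is a large absolute constant.

Thus $g$ is supported in $[2S,3S]$, and $g'\ge\varepsilon$ on each of the $S^2$ *gates*

$$J_j=2S+\varepsilon\,[\,j+\tfrac14,\ j+\tfrac12\,].$$

Define

$$\Phi=(1-\chi)(\psi-\gamma B)-\chi(\psi+12)+\tfrac12|v|^2+g\zeta .$$

The functions $B,\psi,\gamma,\chi$ are bounded and have bounded Lipschitz gradients; for $\chi$ this follows from Lemma 1. The same holds for $g\zeta$, because each of its first two derivatives costs at most a factor $C/\varepsilon$. Hence $\nabla\Phi$ is $C$-Lipschitz, $\Phi(0)-\inf\Phi\le C$, and $|\nabla_{s,w}\Phi|\le C$.

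Orthogonal maps of $\mathbb R^d$ act on $w$ through their tensor powers. The function $\Phi$ is invariant under this action, and separately under orthogonal maps of $v$.

Let

$$q=2(2\psi-\gamma B+12)\,|\chi_0'(D^2/\delta^2)|/\delta^2\in[0,C].$$

Put $(n_s,n_w)=q\,(x-\pi(x))$ when $D<\delta$, and $(n_s,n_w)=0$ otherwise. For $|s|\le4S$,

$$\begin{aligned}
\partial_s\Phi&=(1-\chi)(\varepsilon-\gamma'B)-\chi\varepsilon+g'\zeta+n_s,\\
\nabla_w\Phi&=-(1-\chi)\gamma\nabla B+n_w,\\
\nabla_v\Phi&=b(s,|v|)\,v,\qquad \tfrac12\le b\le\tfrac32.
\end{aligned}\tag{6}$$

The last two lines hold for every $s$. The bounds on $b$ hold for large $M$, since $|b-1|\le C/M^2$.

**Lemma 2.** *If $|s|\le4S$, then $|\nabla\Phi|\ge c/S$.*

**Proof.** If $|v|\ge M\varepsilon$, use the last line of (6). Otherwise $\zeta=0$. Put

$$f=(1-\chi)(\varepsilon-\gamma'B)-\chi\varepsilon,$$

and note that $\varepsilon-\gamma'B\in[\varepsilon,2\varepsilon]$.

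If $\chi\in[1/4,3/4]$, then $D\ge\delta/2$ and $q\ge2/\delta^2$. Hence $|(n_s,n_w)|\ge1/\delta$, and the choice of $\delta$ gives $|\nabla\Phi|\ge1$.

For all other values of $\chi$ we have $|f|\ge\varepsilon/4$. If $s\le-1$, then $n_s=0$. If $s>-1$, then $\gamma=0$, so $|n_s|\le C|n_w|=C|\nabla_w\Phi|$. In both cases $\varepsilon/4\le|f|\le C|\nabla\Phi|$. ∎

### C. The Trajectory under Orthogonal Noise

Put $m=256(k+1)^2$ and $F=\kappa\Phi$, where $\kappa$ is a sufficiently small absolute constant divided by $m$. Then $F$ is 1-smooth and $F(0)-\inf F\le1$. A gradient step moves $(s,w)$ by at most $\alpha_t/(64m)$.

Let $d\ge NT$, and let $e_{i,t}$, for nodes $i$ and $0\le t<T$, be orthonormal vectors in $\mathbb R^d$. Let $0<\tau\le\kappa/T$. In this part we run (1) with the deterministic gradients

$$\nabla F(\beta_i^t)+\big(0,\ \tau\nu_{i,t},\ \tfrac\sigma2e_{i,t}\big),\tag{7}$$

where $\tau\nu_{i,t}$ lies in the component $z$. There are two cases.

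| | $\nu_{i,t}$ | $R$ | $\rho$ |
|---|---|---|---|
| Case I (diameter $>2T$) | $e_{i,t}$ | $2T+1$ | $p_{2T}/(2k+2)$ |
| Case II (any diameter) | $e_{i,t}-\frac1N\sum_je_{j,t}$ | $N$ | $\lambda_2^{2T}/N$ |

The graph has two nonadjacent nodes, so eigenvalue interlacing gives $\lambda_2\ge1/(k+1)$.

Every product $Q$ of at most $T$ of the matrices $W_t$ satisfies

$$\Big|\sum_jQ_{ij}\nu_{j,t}\Big|^2\ge\rho.\tag{8}$$

Indeed, by transitivity the left side equals $\frac1N\operatorname{tr}Q^2$ in Case I, and $\frac1N(\operatorname{tr}Q^2-1)$ in Case II. Each positive eigenvalue $\lambda$ of $A$ contributes at least $\lambda^{2T}$ to the trace. This settles Case II. For Case I, the inequality $\operatorname{tr}A^{2T+1}\ge0$ gives

$$\frac1N\sum_{\lambda>0}\lambda^{2T}\ge\frac1{2N}\sum_\lambda|\lambda|^{2T+1}\ge\frac{p_{2T+2}}2\ge\frac{p_{2T}\,p_2}2=\rho.$$

**Lemma 3.** *There is $C_1=C_1(k)$ with the following property. Suppose that $3^K\ge4R^2$ and $S^2\ge C_1\log(T/(\tau\rho))$. Under every schedule with $\theta_t\equiv1$, all iterates up to time $T$ satisfy $|s|\le4S$. If also $S^2\ge C_1\sqrt T/\sigma$, this holds under every schedule.*

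**Proof.** Write $a_t=\kappa\alpha_t$.

*Step 1: Symmetry and locality.* An automorphism $\phi$ of the graph defines an orthogonal map $U_\phi$ that sends $e_{i,t}$ to $e_{\phi(i),t}$ and fixes the orthogonal complement of these vectors. By induction, $\beta_{\phi(i)}^t=U_\phi\beta_i^t$. Consequently $s$, $|z|$, $|u|$, $|v|$, $D$ and $\chi$ have the same values at all nodes. We denote the first three by $s_t$, $r_t$ and $u_t$. Averaging does not change $s_t$.

For a subspace $E\subset\mathbb R^d$, put $\mathcal H(E)=\bigoplus_jE^{\otimes3^j}$. Suppose that $w\in\mathcal H(E)$ and $D<\delta$. The reflection that fixes $E$ and negates $E^\perp$ fixes $(s,w)$ and preserves $Z$. It therefore fixes the unique nearest point, so the label lies in $E$.

By (6), $w\in\mathcal H(E)$ thus always implies $\nabla_w\Phi\in\mathcal H(E)$. Induction gives

$$w_i^t\in\mathcal H(E_i^t),\qquad E_i^t=\operatorname{span}\{\nu_{j,t'}:t'<t,\ \operatorname{dist}(i,j)\le t\}.\tag{9}$$

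When $D<\delta$, the label of node $i$ lies in $E_i^t$.

*Step 2: Boundedness.* If $D<\delta$, then $|w|\le1+\delta$, and $|w|\le2$ after the gradient step. If $D\ge\delta$, the step multiplies $u$ by $1-a_t\gamma B$ and $z$ by $1+a_t\gamma B(1-r_t^2)$. Both factors are nonnegative. In either case, neither $|z|$ nor $|u|$ can rise above the maximum of its old value and 2.

The noise adds at most $2\tau$ to $|z|$, and averaging does not increase the maximum norm. Hence

$$r_t\le3,\qquad u_t\le2,\qquad|w_i^t|\le4.$$

*Step 3: No exit on the left.* Suppose that the first exit from $[-4S,4S]$ occurs at time $t_1\le T$, with $s_{t_1}<-4S$. There is $t_0<t_1$ such that $s_{t_0}\ge-3S-1$ and $s_t\in[-4S,-3S]$ for $t_0\le t<t_1$. Sums in this step run over these rounds.

In this region $\gamma=1$ and $g=0$. When $D<\delta$, the nearest point is $(s,z/|z|,0)$. Thus (6) becomes

$$\partial_s\Phi=\varepsilon(1-2\chi),\qquad\nabla_z\Phi=c_t(r_t-1)z,\qquad\nabla_u\Phi=c_t'u,$$

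where

$$c_t=(1-\chi)B(1+r_t)+q/r_t,\qquad c_t'=(1-\chi)B+q.$$

The term $q/r_t$ is read as zero when $D\ge\delta$. Both coefficients lie in $[0,C]$ for an absolute $C$.

Call a round *idle* if $\chi<1/2$. Only idle rounds decrease $s$, each by at most $\varepsilon a_t$. Therefore

$$\sum_{\rm idle}a_t\ge S(S-1).$$

In an idle round, Step 2 gives $c_t,c_t'\ge c$, and we also have $|r_t-1|+u_t\ge D\ge\delta/2$.

The gradient step multiplies $z$ by $1+\mu_t$, where $\mu_t=a_tc_t(1-r_t)\in[-\frac12,\frac12]$. Write $\mu_t^\pm$ for the positive and negative parts. Since

$$r_t(1+\mu_t)-1=(r_t-1)(1-a_tc_tr_t)\quad\text{and}\quad a_tc_tr_t\le1,$$

we obtain

$$(r_{t+1}-1)^+\le(r_t-1)^+-\mu_t^-+2\tau,\qquad u_{t+1}\le u_t-a_tc_t'u_t.$$

Summation gives $\sum\mu_t^-\le3$ and $\sum a_tc_t'u_t\le2$. In idle rounds, $a_t\le C(|\mu_t|+a_tc_t'u_t)$. It follows that

$$\sum\log(1+\mu_t)\ge\tfrac12\sum\mu_t^+-2\sum\mu_t^-\ge cS^2-C.\tag{10}$$

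Rounds with $\alpha_t<1/T$ contribute at most $C$ in total to the left side. For large $C_1$ there is therefore a first $t_*\in[t_0,t_1)$ with $\alpha_{t_*}\ge1/T$. After enlarging $C$, the bound (10) also holds for the sum over $t>t_*$.

Project $z_i^{t_1}$ onto the span of the vectors $e_{j,t_*}$. By (9), this component was zero before round $t_*$. The multipliers $1+\mu_t$ are common to all nodes, so the projection equals

$$-\alpha_{t_*}\tau\prod_{t_*<t<t_1}(1+\mu_t)\ \sum_j(W_{t_1-1}\cdots W_{t_*})_{ij}\,\nu_{j,t_*}.$$

Now (8) gives $3\ge(\tau/T)\,e^{cS^2-C}\sqrt\rho$. This is false for large $C_1$.

*Step 4: Little averaging is possible deep in the valley.* Suppose that $s_t\ge K+1$ and $D<\delta$ at some time $t\le T$. We claim that every window $I=[t',t)$ satisfies

$$\sum_{r\in I}\alpha_r\le2m\quad\Longrightarrow\quad\sum_{r\in I}\theta_r<m.\tag{11}$$

Suppose otherwise. Put $Q=\prod_{r\in I}W_r$ and $\tilde w=Qw^{t'}$. Adding up the gradient steps and the noise in $I$ gives $|w_i^t-\tilde w_i|\le1/8$.

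Each eigenvalue $\lambda$ of $I-A$ lies in $[0,2k/(k+1)]$, so

$$(1-\theta_r\lambda)^2\le e^{-2\theta_r\lambda/(k+1)}.$$

Hence $\|Q(I-A)Q\|\le(k+1)/(2m)$. By Steps 1 and 2, every node $i$ satisfies

$$\sum_{j\sim i}|\tilde w_i-\tilde w_j|^2=\frac{2(k+1)}N\langle\tilde w,(I-A)\tilde w\rangle\le\frac{16(k+1)^2}m=\frac1{16}.$$

Neighbors therefore satisfy $|w_i^t-w_j^t|\le1/2$.

Let $y_i$ be the labels and let $n=3^K$. Since $|w_i^t-y_i^{\otimes n}|<1/4$, neighbors have $|y_i^{\otimes n}-y_j^{\otimes n}|\le1$. Equivalently, $\langle y_i,y_j\rangle^n\ge1/2$. As $n$ is odd, the angle between neighboring labels is at most $2/\sqrt n\le1/R$. Thus any two nodes within distance $R$ have labels with positive inner product.

In Case I, take two nodes at distance $2T+1$. By (9), their labels lie in orthogonal subspaces, which is a contradiction.

In Case II, all the inner products are positive, so $\sum_iy_i\ne0$. This sum is fixed by every $U_\phi$, so its coefficient on $e_{j,r}$ does not depend on $j$. It also lies in the span of the $\nu_{j,r}$, so these coefficients sum to zero over $j$. The sum must then vanish, again a contradiction. This proves (11).

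*Step 5: No exit on the right.* Suppose that the first exit is through $4S$. Any step that first carries $s$ past a point of $[2S,3S]$ starts above $K+1$. There, (6) gives

$$\partial_s\Phi=\varepsilon(1-2\chi)+g'\zeta,\qquad|s_{t+1}-s_t|\le C\kappa\varepsilon\alpha_t\le\varepsilon\alpha_t/16.\tag{12}$$

So no gate can be skipped.

Let $t_j+1$ be the first time at which $s$ exceeds the right endpoint of $J_j$. Then $s_{t_j}\in J_j$, and $\partial_s\Phi<0$ at time $t_j$. Since $g'\ge\varepsilon$ on the gate, this forces $\chi>1/2$ and $\zeta<1$. Therefore

$$D<\delta\quad\text{and}\quad|v_i^{t_j}|\le2M\varepsilon\qquad\text{at every time }t_j.\tag{13}$$

Each round moves $s$ by at most $1/m$, so $t_j\ge m$. If $\theta_t\equiv1$, the window $[t_j-m,t_j)$ contradicts (11). This proves the first assertion.

Now consider a general schedule and $j\ge1$. Consecutive gates are $3\varepsilon/4$ apart, so (12) shows that the stepsizes in $[t_{j-1},t_j)$ sum to at least 1. Let $I_j=[t',t_j)$ be the shortest window with stepsize sum at least 1. These windows are disjoint, and each has stepsize sum at most 3. By (11), $\sum_{t\in I_j}\theta_t<m$.

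For $t\in I_j$, the coefficient of $e_{i,t}$ in $v_i^{t_j}$ has absolute value

$$\frac{\sigma\alpha_t}2\prod_{t<r<t_j}(1-a_rb_r)\;(W_{t_j-1}\cdots W_t)_{ii},$$

where $b_r\in[\frac12,\frac32]$ is the coefficient from (6). The scalar product is at least $1/2$. The matrices are nonnegative and satisfy

$$(W_r)_{ii}=1-\frac{k\theta_r}{k+1}\ge(k+1)^{-\theta_r},$$

so the matrix entry is at least $(k+1)^{-m}$. By (13) and the Cauchy–Schwarz inequality,

$$4M^2\varepsilon^2\ge c\sigma^2\sum_{t\in I_j}\alpha_t^2\ge\frac{c\sigma^2}{|I_j|}.$$

Each of the $S^2-1$ windows therefore has length at least $c\sigma^2S^2$. This gives $T\ge c\sigma^2S^4$, which is false when $S^2\ge C_1\sqrt T/\sigma$ and $C_1$ is large. ∎

### D. Proofs of Theorems 2 and 3 and Corollary 1

Take $K=\lceil\log_3(4R^2)\rceil$. Let $S\ge K+2$ be the least integer that meets the relevant hypotheses of Lemma 3. By Lemmas 2 and 3, the trajectory driven by (7) satisfies

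$$|\nabla F(\beta_i^t)|\ge c/S\qquad\text{for all }i\text{ and }t\le T.\tag{14}$$

The network average has the same coordinate $s_t$, so it satisfies (14) too.

We use the sample loss $l(\beta,\xi)=F(\beta)+\langle\xi,\beta\rangle$. Each round of (1) is then 3-Lipschitz in the maximum norm over nodes. Changing every noise vector by at most $\eta$ therefore changes every iterate by at most $3^T\eta$, under any schedule. For a sufficiently small $\eta>0$, independent of $d$, (14) persists with $c/2$ in place of $c$.

**Proof of Theorem 2.** Use Case I with $\tau=\kappa\sigma/T$. Let

$$\xi=(0,\tau X,\tfrac\sigma2Y),$$

where $X,Y$ are independent $\mathcal N(0,I_d/d)$ vectors and $X$ lies in the component $z$. This noise has mean zero and total variance at most $\sigma^2$.

As $d\to\infty$, the Gram matrix of the $NT$ copies of $X$ converges in probability to the identity, and so does that of the copies of $Y$. For large $d$, with probability at least $0.9$, Gram–Schmidt orthogonalization moves every vector in both families by at most $\eta/2$. The separate invariances of $F$ in $w$ and $v$ let us identify both orthonormal families with $(e_{i,t})$. Hence (14) holds for the actual iterates.

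Finally, $K\le C\log T$ and $\log(T/(\tau\rho))\le h+C\log T$. We therefore have $S^2\le C(h+\log^2T)$ for (ii), and $S^2\le C(h+\sqrt T/\sigma)$ for (i). ∎

**Proof of Theorem 3.** Use Case II with $p=1/(100NT)$ and $\tau=\kappa\sigma\sqrt p/T$. Keep the Gaussian noise in $v$. In the component $z$, use the noise $\tau X_{i,t}\nu_{i,t}$, where the scalars $X_{i,t}$ are independent and

$$X_{i,t}=\begin{cases}1&\text{with probability }1-p,\\-(1-p)/p&\text{with probability }p.\end{cases}$$

The noise has mean zero and total variance at most $\tau^2/p+\sigma^2/4\le\sigma^2$. With probability at least $0.99$, all the scalars equal 1. Treating the Gaussian component as before gives (14) with probability at least $0.9$.

Here $K\le C\log N$ and $\log(1/\lambda_2)\le(k+1)(1-\lambda_2)$. Thus $S^2\le CH$ for (ii), and $S^2\le C(H+\sqrt T/\sigma)$ for (i). ∎

**Proof of Corollary 1.** Taking expectations in Theorem 2 gives the lower bounds.

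For $h\le\sqrt T$, use (2) for $\mathcal E$ and the first bound of Theorem 1 for $\mathcal E_{\rm full}$, noting that $(hT)^{-1/3}\le1/h$. For $h>\sqrt T$, use the second bound of Theorem 1 and $h\le CT$.

If $h/\sqrt T\to\infty$, then $1/h$ and $(hT)^{-1/3}$ are both $o(T^{-1/2})$, so $\sqrt T\,\mathcal E\to0$. The converse follows from $\sqrt T\,\mathcal E\ge c/(1+h/\sqrt T)$. ∎
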